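# The Value of Information in Two-Bin Load Balancing: The Case of Bounded-Degree Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the load balancing problem of Papadimitriou and Yannakakis (PODC 1991) with many players and with communication. Each of $n$ players holds an independent uniform input from $[0,1]$, sees the inputs of its neighbors in a fixed *communication pattern*, and places its own input in one of two bins. The *loss* of a pattern is the largest amount, over all bin capacities, by which its optimal probability of no overflow falls short of the probability under full information. All measurable protocols are allowed.

For every degree $d$, and all $n$ sufficiently large in terms of $d$, we determine the loss of the best, the worst and the typical $d$-regular pattern up to absolute constant factors. The best loss is $\Theta(2^{-d})$, and disjoint cliques attain it. The worst loss is $\Theta(d^{-3/8})$. Every triangle-free undirected $d$-regular pattern has a loss of this order, and so has a random $d$-regular graph ($d\ge3$) with high probability. Large cliques are necessary for a loss that is smaller than polynomial in $d$: an undirected pattern of degree $d$ with clique number $r$ has loss at least $2^{-O(r^2)}(d+1)^{-3r/2}$.

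## 1 Introduction

How much better do distributed agents decide when they know more? Papadimitriou and Yannakakis [15] made this question concrete with a *load balancing* problem. Each agent holds a uniform random input from $[0,1]$, sees the inputs of some other agents, and drops its own input into one of two bins. The agents win if no bin overflows. For *three* agents, they examined how the optimal *winning probability* changes with the pattern of communication.

Georgiades, Mavronicolas and Spirakis [7] passed to $n$ agents and bins of arbitrary capacity $\delta$. They derived inclusion-exclusion formulas for oblivious and single-threshold algorithms when there is *no* communication, and they named general communication patterns as a goal for further work. Another line of research measures the value of information by worst-case competitive ratios [4, 8, 16]. In that setting, Irani and Rabani [8] asked which graph of a given degree is best, and how the quality of the solution depends on the degree. We know of no answer to these questions for the winning probability.

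In this work, we answer both up to absolute constant factors, for any degree $d$ and all $n\ge n_0(d)$. We measure a pattern by its *loss*, which is the largest gap, over all capacities, between the winning probability under full information and the best winning probability under the pattern.

We first consider the best patterns. If each player receives at most $d$ inputs and sends its own to at most $d$ players, the loss is $\Omega(2^{-d})$. Disjoint cliques have loss $O(2^{-d})$ (Theorem 1). Thus the degree needed to come within $\varepsilon$ of full information is $\log_2(1/\varepsilon)+O(1)$.

We next turn to the worst and the typical patterns. A single simple protocol has loss $O(d^{-3/8})$ on *every* $d$-regular pattern, directed or not (Theorem 2). Each player has a default bin, and leaves it only when its own input is small compared with the square root of the imbalance that it sees. Our main technical result is that no protocol does better on *any* triangle-free undirected pattern of degree at most $d$ (Theorem 3). So all triangle-free $d$-regular graphs have the same loss up to a constant factor, whether they are expanders, tori or unions of complete bipartite graphs. Almost all $d$-regular graphs have this loss too (Corollary 1). They need degree $\Theta(\varepsilon^{-8/3})$ to come within $\varepsilon$ of full information.

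Finally, we show that cliques account for this exponential gap. Triangles can improve the exponent $3/8$ (Proposition 2), but an undirected pattern of bounded clique number always has a loss of at least $d^{-O(1)}$ (Theorem 4). This gives a dichotomy for any class of graphs closed under subgraphs and disjoint unions: the best loss at degree $d$ is either $\Theta(2^{-d})$ or at least an inverse polynomial in $d$. Our bounds come with corresponding bounds on the root mean square difference of the two loads, and these hold for all $n$ and $d$.

With full information, the problem is random number partitioning. Karmarkar, Karp, Lueker and Odlyzko [11] showed that the optimum for $m$ numbers is typically $\Theta(\sqrt m\,2^{-m})$. Borgs, Chayes and Pittel [3] found its limit law, and Lueker [12] showed that its expectation is exponentially small. We need a second moment bound of the right order, and include a proof (Proposition 1). Mallarapu and Sellke [13] proved lower bounds for partitioning algorithms of low coordinate degree, a class that contains our protocols. Their bounds concern differences that are superpolynomially small in $n$, and do not depend on the pattern.

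We borrow several tools. Theorem 3 uses the Friedgut–Kalai–Naor theorem [6], its extension to product spaces [10, 17], and the standard symmetrization of a product space (see [14, Chapter 10]). The differences over a cube of inputs in Theorem 4 follow an idea from multiparty communication complexity [1].

Three questions remain open: the leading constants, the loss when $d$ grows with $n$, and whether $2^{-d}$ is still optimal when only the *average* degree is bounded by $d$.

## 2 Framework and Preliminaries

Throughout, $d\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_p$ depends only on $p$. We write $\|\cdot\|$ for the $L^2$ norm and $\Phi$ for the standard normal distribution function.

### 2.1 Model and Problem Definition

Players $1,\dots,n$ receive independent *inputs* $x_1,\dots,x_n$, each uniform on $[0,1]$. A *pattern* $G$ specifies, for each $i$, the set $N(i)$ of other players whose inputs $i$ sees. Put $N[i]=N(i)\cup\{i\}$. The pattern has *degree at most $d$* if each player sees at most $d$ others and is seen by at most $d$ others. It is *$d$-regular* if all these numbers equal $d$, and *undirected* if seeing is symmetric.

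A *protocol* gives each player a measurable *output* $\epsilon_i=\epsilon_i(x_{N[i]})\in\{-1,1\}$, which names a bin. We allow public coins in constructions, since they can be fixed by averaging. Put
$$T=\sum_i x_i,\qquad D=\sum_i\epsilon_ix_i .$$
The players win with capacity $\delta$ if and only if $T+|D|\le2\delta$. Let $W(G,\delta)$ be the supremum of the winning probability over all protocols for $G$. The complete pattern $K_n$ represents full information. The *loss* and the *imbalance* of $G$ are
$$L(G)=\sup_{\delta>0}\big(W(K_n,\delta)-W(G,\delta)\big),\qquad I(G)=\inf\big(\mathbf E D^2/n\big)^{1/2},$$
where the infimum is over all protocols.

For lower bounds on the loss, we must allow for correlation between $D$ and $T$. Call a protocol *balanced* if $|\mathbf ED|\le n/4$, and define
$$R(G)=\inf\big(\operatorname{Var}(D-\beta T)/n\big)^{1/2},$$
where the infimum is over balanced protocols and real $\beta$. Clearly,
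$$I(G)\ge\min\{R(G),1/4\}.\tag{1}$$
Whenever a protocol and $\beta$ are given, we write $F=D-\beta T$, fix a sign $s$ with $s\beta\le0$, and put $q_j=\Pr(\epsilon_j=s)$. Bin $s$ has expected load $(\mathbf ET+s\,\mathbf ED)/2$. So a balanced protocol has
$$\sum_jq_j\ge n/8,\qquad\text{and hence}\qquad\sum_jq_j^3\ge n/512.\tag{2}$$

### 2.2 Combinatorial Preliminaries

We use the orthogonal (Hoeffding) decomposition $h=\sum_Sh_S$ of a function of independent variables [14, Chapter 8]. Let
$$V_j(h)=\sum_{S\ni j}\|h_S\|^2=\mathbf E\operatorname{Var}(h\mid x_{-j}),$$
where $x_{-j}$ denotes all inputs but $x_j$. If every player sees at most $d$ others, then $F_S=0$ for $|S|>d+1$, and so
$$\sum_jV_j(F)\le(d+1)\operatorname{Var}F.\tag{3}$$

Let $x'$ be an independent copy of $x$. Let $\Delta_Ah$ be $h$ minus its value after $x_A$ is replaced by $x'_A$. For disjoint sets $A_1,\dots,A_k$, orthogonality gives
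$$\mathbf E(\Delta_{A_1}\cdots\Delta_{A_k}h)^2=2^k\sum_{S\text{ meets every }A_l}\|h_S\|^2.\tag{4}$$

For $y\in[0,1]^k$, let $\rho(y)$ be the largest fraction of the vectors $\sigma\in\{-1,1\}^k$ for which $\sigma\cdot y$ lies in one interval of length $1$. If $k'$ entries of $y$ exceed $1/2$, then $\rho(y)\le(k'+1)^{-1/2}$ by the Littlewood–Offord theorem of Erdős [5]. For uniform $y$, the number $k'$ is binomial, so
$$\mathbf E\rho(y)^p\le C_p(k+1)^{-p/2}.\tag{5}$$

Call a $\pm1$-valued function a *dictator* if it depends on at most one variable.

**Lemma 1.** *Let $g$ be a $\pm1$-valued function of independent variables, and let $\tau=\sum_{|S|\ge2}\|g_S\|^2$.*

*(a) If the variables are uniform signs, then $\Pr(g\ne u)\le C\tau$ for some dictator $u$.*

*(b) In general, $\Pr(g\ne u)\le C\sqrt\tau$ for some dictator $u$.*

*Proof.* Part (a) is the theorem of Friedgut, Kalai and Naor [6]. For (b), we use [17, Theorem 4.1] (see also [10]): for any sum $\ell$ of independent square-integrable variables, some summand $X$ satisfies
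$$\operatorname{Var}\ell\cdot\operatorname{Var}(\ell-X)\le C\,\mathbf E\ell^2\cdot\operatorname{Var}|\ell|.$$
Take $\ell=\sum_{|S|\le1}g_S$. Then $\mathbf E\ell^2\le1$ and $\operatorname{Var}|\ell|\le\tau$, so $\operatorname{Var}(\ell-X)\le C\sqrt\tau$. If $x_a$ is the variable of $X$, this gives $\|g-\mathbf E[g\mid x_a]\|^2\le\tau+C\sqrt\tau$. Let $u$ be the sign of $\mathbf E[g\mid x_a]$. ∎

### 2.3 Probabilistic Lemmas

The first lemma converts bounds on $I$ and $R$ into bounds on the winning probability.

**Lemma 2.** *Let $0<\lambda\le1$, and let $G$ have degree at most $d$, with $n$ sufficiently large in terms of $d$ and $\lambda$.*

*(a) If $I(G)\le\lambda$, then $L(G)\le C\lambda$.*

*(b) If $R(G)\ge\lambda$, then $W(G,\,n/4+n^{1/3})\le1/2-\lambda/6$ and $L(G)\ge\lambda/7$.*

*Proof.* Write $\delta=n/4+z\sqrt{n/48}$, and put $Z_n=(T-n/2)/\sqrt{n/12}$ and $Y_n=D/\sqrt{n/12}$. The players win if and only if $Z_n+|Y_n|\le z$. With full information, the greedy rule gives $|D|\le1$. Hence $W(K_n,\delta)=\Phi(z)+o(1)$, uniformly in $z$.

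It suffices to argue along an arbitrary sequence of patterns, protocols and capacities with $n\to\infty$, and we may pass to subsequences. Any linear combination of $D$ and $T$ is a sum of $n$ bounded terms with a dependency graph of degree at most $(d+1)^2$. So the covariance matrix of $(Z_n,Y_n)$ is bounded, and we may assume that it converges. We may also assume that $\mathbf EY_n\to m\in[-\infty,\infty]$.

By the central limit theorem for dependency graphs of bounded degree [9], if $m$ is finite then $(Z_n,Y_n)$ converges in law to $(Z,Y)$, where
$$Y=m+\beta Z+\tau Z'.$$
Here $Z$ and $Z'$ are independent standard normal variables, and $\tau^2=\lim\operatorname{Var}(Y_n-\beta Z_n)$.

(a) We may assume that $\lambda\le1/16$. Choose protocols with $\mathbf EY_n^2\le16\lambda^2$, so that $|Y|\le4\lambda(1+|Z|+|Z'|)$. If $z\to\pm\infty$, the gap to full information tends to $0$ by tightness. Otherwise we may assume that $z$ converges, and the gap is asymptotically at most $\Pr(0\le z-Z\le|Y|)$. This event implies
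$$0\le z-Z\le8\lambda(1+|Z'|)\qquad\text{or}\qquad0\le z-Z\le8\lambda|Z|.$$
The first alternative has probability at most $C\lambda$. The second forces $\frac23|z|\le|Z|\le2|z|$, so it has probability at most $16\lambda|z|\,\Phi'(2z/3)\le C\lambda$.

(b) Here $z\to0$. If $m$ is infinite, the winning probability tends to $0$. Otherwise the protocols are eventually balanced, so $\tau^2\ge12\lambda^2$. Given $Z$, the event $|Y|>\lambda$ then has probability at least $\Pr(|Z'|>12^{-1/2})>3/4$. The upper limit of the winning probability is at most
$$\Pr(Z+|Y|\le0)\le\tfrac12-\tfrac34\Pr(-\lambda<Z\le0)\le\tfrac12-\tfrac\lambda4 .$$
This gives the first claim. The second follows by comparing $G$ with $K_n$ at $\delta=n/4$. ∎

The second lemma says that a few binary decisions cannot cancel a continuous input.

**Lemma 3.** *Fix a protocol, a real $\beta$ and a player $j$. Let $U=U(x_{-j})$ be a set of other players such that, for fixed $x_{-j}$, no output outside $U\cup\{j\}$ depends on $x_j$. Put $\nu=2^{|U|}\rho(x_U)$. Then*
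$$V_j(F)\ge\frac{q_j^3}{288\,(\mathbf E\nu)^2}.$$

*Proof.* Fix $x_{-j}$, and let $q$ be the conditional probability that $\epsilon_j=s$. On this event,
$$F=\text{const}+(s-\beta)x_j+\sigma\cdot x_U$$
for some sign vector $\sigma$, and the slope has absolute value $a=1+|\beta|\ge1$.

Let $J$ be the interval of length $\ell=q/(6\nu)\le1$ centered at the conditional mean of $F$. A vector $\sigma$ can put $F$ in $J$ only if $\sigma\cdot x_U$ lies in a certain interval of length $a+1$. At most $3a\nu$ vectors do so, and each accounts for a set of values $x_j$ of measure at most $\ell/a$. So $\Pr(\epsilon_j=s,\ F\in J)\le q/2$, and the conditional variance is at least $(q/2)(\ell/2)^2=q^3/(288\nu^2)$. Finally, Hölder's inequality gives $q_j^3\le\mathbf E(q^3/\nu^2)\,(\mathbf E\nu)^2$. ∎

## 3 The Best Patterns

### 3.1 The Imbalance of a Clique

Let $M_m=\min_\sigma|\sigma\cdot x|$, where $x$ is uniform on $[0,1]^m$ and $\sigma$ ranges over $\{-1,1\}^m$. A large system of cliques contains rare bad cliques, so the typical value of $M_m$ is not enough for us.

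**Proposition 1.** $\mathbf EM_m^2\le Cm4^{-m}$.

*Proof.* Put $\gamma_0=1$ and $\gamma_l=\sqrt l\,2^{-l}$ for $l\ge1$. We find an absolute constant $w$ such that
$$\Pr(M_m>\gamma_l)\le C8^{-k}\qquad\text{whenever }m=l+k+w,\ l\ge1,\ k\ge0.\tag{6}$$
This suffices. Indeed $M_m\le1$, which settles $m\le w$, and for $m>w$,
$$\mathbf EM_m^2\le\gamma_{m-w}^2+\sum_{l=1}^{m-w}\gamma_{l-1}^2\Pr(M_m>\gamma_l)\le Cm4^{-m}\sum_{k\ge0}2^{-k}.$$
To prove (6), write $\gamma=\gamma_l$ and expose the inputs in three groups.

*Step 1: the first $l$ inputs.* Let $\mathcal S$ be the set of $\sigma\in\{-1,1\}^l$ with $|\sigma\cdot x|\le2$. We always have $|\mathcal S|\ge c2^l/\sqrt l$. To see this, note that by Chebyshev's inequality and symmetry, some interval $[a,a+1]$ with $a\ge0$ contains that many signed sums. Reversing all signs after the first partial sum that is at least $a/2$ maps these vectors injectively into $\mathcal S$.

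Let $g$ be the average, over $\sigma\in\mathcal S$, of the uniform density on $[\sigma\cdot x-\gamma,\ \sigma\cdot x+\gamma]$. It is supported in $[-3,3]$. We claim that for every integer $p\ge1$,
$$\mathbf E\Big(\int g^2\Big)^p\le C_p.\tag{7}$$

Let $\Lambda(u)=\max\{0,\,1-|u|/(2\gamma)\}$, and let $|\zeta|$ denote the number of nonzero entries of $\zeta$. Define
$$Q_i(u)=\sum_{\zeta\in\{0,\pm1\}^i}2^{-|\zeta|}\Lambda(u+\zeta\cdot x),\qquad Q_i=Q_i(0)\ge1 .$$
The Fourier transform of $Q_i(u)$ is $\hat\Lambda(\omega)\prod_{j\le i}(1+\cos\omega x_j)\ge0$. Hence $0\le Q_i(u)\le Q_i$. By evenness, $Q_{i+1}=Q_i+Q_i(x_{i+1})$.

Each $\zeta$ equals $(\sigma-\sigma')/2$ for $2^{i-|\zeta|}$ pairs of sign vectors. Also $\int\Lambda=2\gamma\le1$. Therefore $\int_0^1Q_i(u)\,du\le12\gamma2^i\rho(x_1,\dots,x_i)$. Now use the inequality $(a+b)^p\le a^p+2^pa^{p-1}b$ for $0\le b\le a$, followed by Hölder's inequality, (5) and $Q_i\ge1$. We get
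$$\mathbf EQ_{i+1}^p\le\mathbf EQ_i^p\,\big(1+C_p\gamma2^i/\sqrt{i+1}\big).$$
Since $\sum_{i<l}\gamma2^i/\sqrt{i+1}\le C$, it follows that $\mathbf EQ_l^p\le C_p$.

Call $\zeta\in\{0,\pm1\}^l$ *poor* if fewer than $l/8$ indices $i$ have $\zeta_i=0$ and $x_i>1/2$. Let $Q'$ be the part of $Q_l$ that comes from poor vectors. For fixed $\zeta\ne0$, being poor is independent of $\zeta\cdot x$, and $\mathbf E\Lambda(\zeta\cdot x)\le2\gamma$. So
$$\mathbf EQ'\le2\gamma2^l\Pr\big(\mathrm{Bin}(l,\tfrac14)<\tfrac l8\big)+\Pr\big(\mathrm{Bin}(l,\tfrac12)<\tfrac l8\big)\le Ce^{-cl}.$$
Hence $\mathbf EQ'^p\le(\mathbf EQ')^{1/2}(\mathbf EQ_l^{2p-1})^{1/2}\le C_pe^{-cl}$.

The integral $\int g^2$ is at most $1/(2\gamma|\mathcal S|^2)\le C\sqrt l\,2^{-l}$ times the number of pairs $\sigma,\sigma'\in\mathcal S$ for which $\zeta=(\sigma-\sigma')/2$ satisfies $|\zeta\cdot x|\le\gamma$. Each $\zeta$ arises from at most $2^{l-|\zeta|}$ such pairs. If $\zeta$ is not poor, the Littlewood–Offord bound improves this to $C2^{l-|\zeta|}/\sqrt l$. So $\int g^2\le C(Q_l+\sqrt l\,Q')$, which proves (7).

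*Step 2: the next $k$ inputs $y_1,\dots,y_k$.* Let $B$ be the set of points at distance more than $\gamma$ from every signed sum of the first $l+k$ inputs. Let $f$ be the convolution of $g$ with the law of $\sigma\cdot y$, for uniform $\sigma$. Then $f=0$ on $B$, and $\hat f(\omega)=\hat g(\omega)\prod_i\cos\omega y_i$.

Fix an integer $p$ so large that $\int_0^1\cos^{2p}(\omega y)\,dy\le1/16$ for all $|\omega|\ge1$, and put $w=4p$. Let $X=\int_{|\omega|>1}|\hat f|^2$. Minkowski's inequality, Plancherel's identity and (7) give $\mathbf EX^p\le C16^{-k}$. Also, the probability that at least half of the $y_i$ are below $1/256$ is at most $8^{-k}$. So, outside an event of probability $C8^{-k}$,
$$X\le2^{-k/p}\qquad\text{and}\qquad\sum_iy_i^2\ge ck.$$

The part of $f$ with frequencies in $[-1,1]$ is
$$h(u)=\frac1{2\pi}\int_{-1}^1\Big(\int g(v)\cos\big(\omega(v-u)\big)\,dv\Big)\prod_i\cos\omega y_i\;d\omega .$$
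Let $|u|\le w$. For $|\omega|\le1/(w+3)$, the inner integral is at least $1/2$. The product is nonnegative on $[-1,1]$, and is at least $1/2$ for $|\omega|\le k^{-1/2}$. For $1/(w+3)\le|\omega|\le1$, it is at most $e^{-ck}$.

Thus $h\ge c/\sqrt k$ on $[-w,w]$ once $k$ exceeds a constant, which we may assume in (6). Since $\int(f-h)^2=X/(2\pi)$, the set $B\cap[-w,w]$ has measure at most $Ck2^{-k/p}$.

*Step 3: the last $w$ inputs $v$.* Fix a nonsingular $w\times w$ matrix $H$ with entries $\pm1$. The vector $Hv$ lies in $[-w,w]^w$ and has density at most $1$. If $M_m>\gamma$, all its coordinates lie in $B$. This has conditional probability at most $(Ck2^{-k/p})^w\le C8^{-k}$, which proves (6). ∎

### 3.2 The Optimal Pattern

**Theorem 1.** *(a) Every pattern of degree at most $d$ has $I(G)\ge c2^{-d}$ and, if $n\ge n_0(d)$, $L(G)\ge c2^{-d}$. The bound on $I(G)$ needs only that each player sees at most $d$ others.*

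*(b) Let $G$ consist of disjoint cliques of size $d+1$ and at most one smaller clique. Then $I(G)\le C2^{-d}+n^{-1/2}$ and, if $n\ge n_0(d)$, $L(G)\le C2^{-d}$.*

*Proof.* (a) Apply Lemma 3 with $U$ the set of the $d_j$ other players who see $x_j$. By (5),
$$V_j(F)\ge c\,q_j^3\,(d_j+1)4^{-d_j}.$$
The sequence $(k+1)4^{-k}$, $k\ge0$, is decreasing and convex. If all $d_j\le d$, then (2) and (3) give $R(G)\ge c2^{-d}$, and Lemma 2(b) bounds the loss.

For the imbalance, take $\beta=0$. Then either sign may serve as $s$, so for each $j$ we may assume that $q_j\ge1/2$. As $\sum_jd_j\le dn$, convexity and (3) give $\operatorname{Var}D\ge cn4^{-d}$.

(b) Each clique partitions its inputs optimally, and a public fair coin for that clique decides which part goes to which bin. By Proposition 1,
$$\mathbf ED^2\le\frac n{d+1}\,\mathbf EM_{d+1}^2+1\le Cn4^{-d}+1 .$$
Now apply Lemma 2(a). ∎

## 4 The Worst and the Typical Patterns

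### 4.1 A Protocol for Every Regular Pattern

Give each player $i$ a public fair sign $b_i$, its default bin. To *correct* a number $y\in[-\frac12,\frac12]$, the player outputs $-b_i$ if $x_i^2<2b_iy$, and $b_i$ otherwise. Its contribution to $D$ is then $b_ix_i-y+\phi_i(y)$, where
$$\phi_i(y)=y-2b_ix_i\,\mathbf 1[x_i^2<2b_iy].$$
For fixed $y$, integration over $(b_i,x_i)$ gives
$$\mathbf E\phi_i(y)=0,\qquad\mathbf E\phi_i(y)^2\le2|y|^{3/2}.\tag{8}$$
Write $[t]$ for the point of $[-\frac12,\frac12]$ nearest to $t$.

**Theorem 2.** *Every $d$-regular pattern has $I(G)\le Cd^{-3/8}$ and, if $n\ge n_0(d)$, $L(G)\le Cd^{-3/8}$.*

*Proof.* Player $i$ computes $t_i=\frac1d\sum_{a\in N(i)}b_ax_a$ and corrects $[t_i]$. Put $e_i=\phi_i([t_i])$. By regularity, $\sum_it_i=\sum_ib_ix_i$, so
$$D=\sum_ie_i+\sum_i(t_i-[t_i]).$$
The terms of the second sum are symmetric and bounded by $1/2$. Each is nonzero with probability at most $2e^{-d/8}$, and is independent of all but at most $d^2$ of the terms. So this sum has second moment at most $nd^2e^{-d/8}$.

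By (8), $\mathbf Ee_i^2\le2(\mathbf Et_i^2)^{3/4}\le2d^{-3/4}$. Also by (8), $\mathbf Ee_ie_j=0$ for $i\ne j$, unless $i$ and $j$ see each other.

Suppose that they do. Define $t_i'$ and $e_i'$ like $t_i$ and $e_i$, but with the term of $j$ omitted. Define $t_j'$ and $e_j'$ with the term of $i$ omitted. By (8), the products $e_i'e_j$, $e_ie_j'$ and $e_i'e_j'$ have mean zero. Hence $\mathbf Ee_ie_j=\mathbf E(e_i-e_i')(e_j-e_j')$. Moreover,
$$|e_i-e_i'|\le\tfrac1d+2x_i\,\mathbf 1\Big[\,\big|x_i^2-2b_i[t_i']\big|\le\tfrac2d\,\Big].$$
The right side does not involve $(b_j,x_j)$, and its mean over $(b_i,x_i)$ is at most $5/d$. The same holds with $i$ and $j$ exchanged, so $|\mathbf Ee_ie_j|\le25/d^2$.

Altogether $\mathbf ED^2\le Cnd^{-3/4}$, and Lemma 2(a) applies. ∎

### 4.2 Optimality on Triangle-Free Patterns

**Theorem 3.** *Every triangle-free undirected pattern of degree at most $d$ has $R(G)\ge cd^{-3/8}$ and $I(G)\ge cd^{-3/8}$. If $n\ge n_0(d)$, it has $L(G)\ge cd^{-3/8}$.*

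The proof has four steps. A player that combines several neighbors' inputs creates noise that nobody else can cancel. So in a good protocol, most players are close to dictators. Dictators alone leave a constant error per input, and the remaining decisions must cancel it. This is possible only if they create enough noise.

*Proof.* By (1) and Lemma 2(b), it suffices to bound $R(G)$. Fix a balanced protocol and a real $\beta$, and suppose that $\operatorname{Var}F\le vn$ with $v>0$. We show that $v\ge cd^{-3/4}$. We may assume that $v$ is below a sufficiently small absolute constant.

For fixed $x_i$, regard $\epsilon_i$ as a function of $x_{N(i)}$. Let $\tau_i=\tau_i(x_i)\le1$ be the sum of the squared norms of its components on sets of size at least two.

*Step 1: noise that cannot be canceled.* We show that
$$\sum_i\mathbf E[x_i^2\tau_i]\le Cvn.\tag{9}$$
Let $\mathcal P_i$ be the family of sets $S$ with $i\in S\subseteq N[i]$ and $|S|\ge3$. If such a set were contained in $N[i']$ with $i'\ne i$, then $i$, $i'$ and a member of $S\setminus\{i,i'\}$ would form a triangle. So the families $\mathcal P_i$ are disjoint, and $F_S=(x_i\epsilon_i)_S$ for $S\in\mathcal P_i$.

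Split $N(i)$ uniformly at random into sets $A$ and $A'$, and put $k=\Delta_A\Delta_{A'}\epsilon_i\in\{0,\pm2,\pm4\}$. A set of size at least two meets both parts with probability at least $1/2$. Applying (4) to $A,A'$ and then to $\{i\},A,A'$ gives
$$\mathbf E[k^2\mid x_i]\ge2\tau_i,\qquad\mathbf E\operatorname{Var}_{x_i}(x_ik)\le4\sum_{S\in\mathcal P_i}\|F_S\|^2 .$$
Here $\operatorname{Var}_{x_i}$ is the variance with everything but $x_i$ fixed.

Fix everything but $x_i$, and let $m$ be the mean of $x_ik$, so that $|m|\le2$. Suppose that $m\ne0$. The inequality $|x_ik-m|\le|m|/6$ requires $k$ to be nonzero and of the same sign as $m$. So it holds with probability at most $\frac{|m|}3(\frac12+\frac14)\le\frac12$. Hence $m^2\le72\operatorname{Var}_{x_i}(x_ik)$, and the second moment of $x_ik$ is at most $73$ times its variance. This proves (9).

*Step 2: approximation by dictators.* For each $i$ and $x_i$, Lemma 1(b) gives a dictator $u_i$ on $x_{N(i)}$ with
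$$p_i(x_i):=\Pr(\epsilon_i\ne u_i\mid x_i)\le C\sqrt{\tau_i}.$$
Let $a_i(x_i)$ be the neighbor that it uses, if any. These choices can be made measurably, by taking the first neighbor $a$ for which the sign of $\mathbf E[\epsilon_i\mid x_i,x_a]$ is a best approximation. Treating $x_i\le v^{1/4}$ and $x_i>v^{1/4}$ separately, we get from (9) that
$$\sum_i\mathbf Ep_i\le Cv^{1/4}n.\tag{10}$$
Put $e_i=\epsilon_i-u_i$ and $F^0=\sum_i(u_i-\beta)x_i$, so that $F=F^0+\sum_ix_ie_i$.

The function $F^0$ is a sum of functions of one input or of two adjacent inputs. The two inputs of an edge are seen together only by its endpoints. Therefore
$$\sum_{|S|=2}\|F^0_S\|^2\le2\operatorname{Var}F+4\sum_i\|x_ie_i\|^2\le Cv^{1/4}n.\tag{11}$$

*Step 3: dictators leave a constant error.* Let $f_j=F^0_{\{j\}}$. We show that
$$\sum_j\mathbf E|f_j|\ge cn.\tag{12}$$
Put $\kappa_j=\sum_i\Pr(a_i(x_i)=j)$, so that $\sum_j\kappa_j\le n$. By (2) and (10), $\sum_j\Pr(u_j=s)\ge n/10$. Hence at least $n/40$ players $j$ have both $\Pr(u_j=s)\ge1/20$ and $\kappa_j\le80$.

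For such a player, apply Lemma 3 to the protocol $(u_i)$, with $U=\{i:a_i(x_i)=j\}$. The events $a_i(x_i)=j$ are independent, so $\mathbf E\nu\le\mathbf E2^{|U|}\le e^{\kappa_j}$. Thus $V_j(F^0)\ge c_1$ for an absolute constant $c_1>0$.

By (11), $\sum_j(V_j(F^0)-\|f_j\|^2)\le Cv^{1/4}n$, and each term is nonnegative. As $v$ is small, at least $n/80$ of these players have $\|f_j\|^2\ge c_1/2$. For them,
$$|f_j+\beta(x_j-\tfrac12)|\le2+2\kappa_j\le162 .$$
It follows that $\sup|f_j|\le|\beta|/2+162\le2\,\mathbf E|f_j|+486$. Together with $c_1/2\le\mathbf E|f_j|\cdot\sup|f_j|$, this gives $\mathbf E|f_j|\ge c$, and (12) follows.

*Step 4: the cost of canceling the error.* Let $\psi_j(x_j)$ be $\operatorname{sign}f_j$ minus its mean. Then $\mathbf E[F^0\psi_j]=\mathbf E|f_j|$, and (12) becomes
$$cn\le\mathbf E\Big[F\sum_j\psi_j\Big]-\sum_i\mathbf E[x_ie_i\psi_i]-\sum_i\mathbf E\Big[x_ie_i\sum_{j\in N(i)}\psi_j\Big].\tag{13}$$
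The first term is at most $n\sqrt v$. By (10), the second has absolute value at most $Cv^{1/4}n$. For the third, we claim that
$$\Big|\mathbf E\Big[e_i\sum_{j\in N(i)}\psi_j\ \Big|\ x_i\Big]\Big|\le C\big(p_i+\sqrt d\,\tau_i^{3/4}\big).\tag{14}$$

Fix $x_i$. Draw two independent copies $x^+$ and $x^-$ of $x_{N(i)}$, and a uniform sign vector $\sigma$. Let $x^\sigma$ have coordinates $x_j^{\sigma_j}$. For fixed $x^\pm$, put $\tilde\epsilon(\sigma)=\epsilon_i(x_i,x^\sigma)$ and $\tilde u(\sigma)=u_i(x_i,x^\sigma)$.

The variable $\psi_j(x_j^{-\sigma_j})$ is centered and independent of $x^\sigma$, so we may subtract it from $\psi_j(x_j^{\sigma_j})$. The expectation in (14) therefore equals $\mathbf E[(\tilde\epsilon-\tilde u)\ell]$, where
$$\ell(\sigma)=\sum_{j\in N(i)}\alpha_j\sigma_j,\qquad\alpha_j=\psi_j(x_j^+)-\psi_j(x_j^-)\in[-2,2].$$

Let $\tilde\tau$ be the squared distance from $\tilde\epsilon$ to the affine functions of $\sigma$. The components of $\epsilon_i$ on sets of size at most one restrict to an affine function of $\sigma$, so $\mathbf E\tilde\tau\le\tau_i$. By Lemma 1(a), some dictator $\chi(\sigma)$ has $\Pr_\sigma(\tilde\epsilon\ne\chi)\le C\tilde\tau$. Since $\mathbf E_\sigma\ell^4\le48d^2$, Hölder's inequality gives
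$$|\mathbf E_\sigma(\tilde\epsilon-\chi)\ell|\le C\sqrt d\,\tilde\tau^{3/4}.$$
The function $\tilde u$ is also a dictator. Each dictator has inner product at most $2$ in absolute value with $\ell$, and two distinct dictators disagree with probability at least $1/2$. So
$$|\mathbf E_\sigma(\chi-\tilde u)\ell|\le8\Pr\nolimits_\sigma(\chi\ne\tilde u)\le C\tilde\tau+8\Pr\nolimits_\sigma(\tilde\epsilon\ne\tilde u).$$
Adding these bounds, averaging over $x^\pm$ and using Jensen's inequality proves (14).

As $v$ is small, (10), (13) and (14) give
$$c\le\sqrt d\cdot\frac1n\sum_i\mathbf E[x_i\tau_i^{3/4}].$$
Put $\eta=v^{1/3}$. Inputs below $\eta$ contribute at most $\eta^2$ to the average on the right. For larger inputs, write $x\tau^{3/4}=(x^2\tau)^{3/4}x^{-1/2}$. By Hölder's inequality and (9), they contribute at most
$$(Cv)^{3/4}\Big(\int_\eta^1x^{-2}\,dx\Big)^{1/4}\le Cv^{2/3}.$$
So $\sqrt d\,v^{2/3}\ge c$, that is, $v\ge cd^{-3/4}$. ∎

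**Corollary 1.** *For $n\ge n_0(d)$, every triangle-free undirected $d$-regular pattern has loss $\Theta(d^{-3/8})$, and the largest loss of a $d$-regular pattern has the same order. For fixed $d\ge3$, a uniformly random $d$-regular graph has loss $\Theta(d^{-3/8})$ with probability tending to $1$ as $n\to\infty$. All implied constants are absolute.*

*Proof.* Theorems 2 and 3 give the claim for triangle-free patterns. To see that the worst loss has this order for every large $n$, take disjoint copies of $K_{d,d}$ and one further $d$-regular component with between $d+1$ and $3d$ players.

More generally, let $G$ be any pattern of degree at most $d$ that becomes undirected and triangle-free after deleting all links at a set of at most $n^{1/3}$ players, or only some of those links. Call the resulting pattern $G'$. Given a protocol for $G$, let the players who lose a link output $1$. If there are at most $n^{1/3}$ of them, this is a protocol for $G'$ in which each load grows by at most $n^{1/3}$. So
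$$W(G,n/4)\le W(G',\,n/4+n^{1/3})\le\tfrac12-cd^{-3/8},$$
by Theorem 3 and Lemma 2(b). This covers the example above, by deleting the links of the extra component.

It also covers random regular graphs. Their number of triangles converges in law to a Poisson variable [2], so with probability tending to $1$ at most $n^{1/3}$ players lie on triangles, and we delete the edges of those triangles. The upper bounds follow from Theorem 2. ∎

## 5 Patterns with Small Cliques

### 5.1 Triangles Help

By Theorems 2 and 3, the least root mean square of $D$ on the balanced complete bipartite pattern is $\Theta(n^{1/8})$. With three parts, it tends to zero.

**Proposition 2.** *The complete tripartite pattern with parts of equal even size has a protocol with $(\mathbf ED^2)^{1/2}\le Cn^{-5/32}$. Hence, if $4$ divides $d$, a disjoint union of sufficiently many such patterns of degree $d$ has loss $O(d^{-21/32})$.*

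*Proof.* Let the parts $P_1,P_2,P_3$ have size $2h$, and use the correction rule of Section 4.1. Put $t_0=\sum_{a\in P_1}b_ax_a$. Each player in the first half of $P_2$ corrects $[t_0/h]$. Let $t_1$ be $t_0$ plus the resulting change in $D$. The players of $P_3$ can compute $t_1$. Each player in the second half of $P_3$ corrects $[t_1/h]$. Let $t_2$ be $t_1$ plus the resulting change in $D$.

In each stage, the errors $\phi_i$ are conditionally independent, bounded and centered. By Hoeffding's inequality, neither truncation has any effect, except with probability $Ce^{-ch}$. So (8) gives, for $k=0,1$,
$$\mathbf Et_{k+1}^2\le Ch^{-1/2}(\mathbf Et_k^2)^{3/4}+Ch^2e^{-ch}.$$
From $\mathbf Et_0^2\le h$ we get $\mathbf Et_1^2\le Ch^{1/4}$ and $\mathbf Et_2^2\le Ch^{-5/16}$.

Run this procedure for the three cyclic shifts of the parts. They use disjoint sets of correcting players, and $D$ is the sum of the three final values. For a disjoint union, a public fair coin for each component decides whether to swap its bins. This gives $I(G)\le Cd^{-21/32}$, and Lemma 2(a) applies. ∎

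### 5.2 Large Cliques Are Necessary

**Theorem 4.** *Let $G$ be an undirected pattern of degree at most $d$ whose largest clique has $r$ players. Then $I(G)$ is at least*
$$2^{-Cr^2}(d+1)^{-3r/2},$$
*and so is $L(G)$ if $n\ge n_0(d)$.*

*Proof.* Again it suffices to bound $R(G)$. Fix a balanced protocol, a real $\beta$ and a player $j$. For a set $K$ of players, write $\nabla_K=\prod_{i\in K}\Delta_{\{i\}}$. By (4), $\mathbf E(\nabla_KF)^2\le2^rV_j(F)$ for every clique $K$ that contains $j$. There are at most $\kappa=(d+1)^{r-1}$ such cliques.

Take a pair $(x,x')$ with $\epsilon_j(x)=s$. Start with $K=\{j\}$. As long as some $i\notin K$ has $\nabla_K\epsilon_i\ne0$ at $(x,x')$, add one such $i$ to $K$. That player must see every member of $K$, so $K$ remains a clique. When the process stops, players outside $K$ contribute nothing to $\nabla_KF$. Thus
$$\nabla_KF=\sum_{i\in K}(a_ix_i-a_i'x_i'),$$
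where $a_i=\nabla_{K\setminus\{i\}}(\epsilon_i-\beta)$, and $a_i'$ is the same quantity with $x_i$ replaced by $x_i'$.

If $K=\{j\}$, then $a_j=s-\beta$ has absolute value at least $1$, and $a_j'$ has two possible values. Otherwise all the coefficients are integers of absolute value at most $2^{r-1}$, and $a_i\ne0$ for the last player $i$ added.

So $\nabla_KF$ is the value at $(x,x')$ of one of at most $M=\kappa(2^r+1)^{2r}$ fixed linear forms, each with a coefficient of absolute value at least $1$. Each form has density at most $1$. Put $\theta=q_j/(4M)$. The probability that any of the forms lies in $[-\theta,\theta]$ is at most $q_j/2$. Hence, with probability at least $q_j/2$, some clique $K$ containing $j$ has $|\nabla_KF|>\theta$. It follows that
$$\kappa\,2^rV_j(F)\ge\sum_{\text{cliques }K\ni j}\mathbf E(\nabla_KF)^2\ge\frac{q_j^3}{32M^2}.$$
Summing over $j$ and using (2) and (3) gives $\operatorname{Var}F\ge n\,2^{-Cr^2}(d+1)^{-3r}$, as needed. ∎

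Together with Theorem 2, this shows that for fixed $r$ and $n\ge n_0(d)$, every undirected $d$-regular pattern with clique number at most $r$ has a loss between two inverse polynomials in $d$. Together with Theorem 1, it gives the dichotomy stated in the Introduction, since a class closed under subgraphs and disjoint unions either has bounded clique number or contains all unions of cliques.
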